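\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MIBL}{\mathscr T^{MIBL}_R}
\newcommand{\DMI}{\mathscr T^{D-MI}_R}
\newcommand{\GDMI}{\mathscr T^{\widehat{D-MI}}_R}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\fl}{\operatorname{flat}}
\newcommand{\str}{\operatorname{str}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dz}[1]{\|#1\|_{\Z}}

\title{Mixed-integer bilevel representability without closures or rationality}
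\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly which sets have an extended formulation by a mixed-integer bilevel linear program with arbitrary real data. Basu, Ryan and Sankaranarayanan answered this question for rational data and up to topological closure. We prove that a set is representable if and only if it is relatively open in every stratum of a hyperplane arrangement with finitely many normals and with right-hand sides in a finitely generated subgroup of $\R$. The closures of representable sets are precisely the closures of subsets of finitely generated subgroups of $\R^n$. For rational data we also remove the closure, and one binary variable in the lower level suffices. For real data, the first integer variable in the lower level adds no modeling power, while every further one adds some. Finally, we characterize the sets representable with any number of levels. Three levels give exactly the analytic sets.
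\end{abstract}

\section{Introduction}

Our subject is the \emph{mixed-integer bilevel linear} (MIBL) program
\begin{equation}\label{eq:mibl}
\begin{aligned}
\max_{x,y}\ \ & c^\top x+d^\top y\\
\text{s.t. }\ & Ax+By\le b,\qquad x_i\in\Z\text{ for }i\in\mathcal I_L,\\
& y\in\arg\max_{y}\{f^\top y:\ Cx+Dy\le g,\ y_i\in\Z\text{ for }i\in\mathcal I_F\},
\end{aligned}
\end{equation}
in which all matrices and vectors are real. A \emph{leader} chooses $x$, and a \emph{follower} responds with an optimal solution $y$ of the lower-level problem. A set is \emph{MIBL-representable} if it is a linear image of the feasible region of such a program.

For a single level and rational data, the corresponding \emph{MILP-representable} sets were characterized by Jeroslow and Lowe \cite{JL}. The bilevel question was taken up by Basu, Ryan and Sankaranarayanan \cite{BRS}. Their main theorem says that, for rational data, the closures of MIBL-representable sets are the finite unions of MILP-representable sets. Hence, in that setting and up to closure, the follower never needs integer variables. More recently, Sugishita and Carvalho showed that feasible regions of rational continuous multilevel programs are finite unions of sets defined by weak and strict linear inequalities \cite{SC1}. They also used test sets to decompose the feasible regions of rational pure integer bilevel programs \cite{SC2}.

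The theorem of \cite{BRS} carries two qualifications. The first is the closure. Bilevel feasible regions need not be closed \cite{MB,KQR}, and taking closures loses track of whether optimal values are attained. The second is rationality. It is removed in \cite{BRS} when the follower is continuous, but the authors remark that they see no way to remove it from the complementation lemma on which their general result rests. We ask what the representable sets are when neither qualification is imposed.

Our first result (Theorem~\ref{thm:main}) answers this question. Fix finitely many normal vectors and a finitely generated subgroup $G$ of $\R$, and consider all hyperplanes with one of these normals and a right-hand side in $G$. Two points belong to the same \emph{stratum} if they lie on the same hyperplanes. A set is MIBL-representable if and only if, for some such arrangement, it meets each stratum in a relatively open set. Thus every open set, every subset of $\Z^n$, and the set $\R\setminus(\Z+\sqrt2\,\Z)$ are representable. A closed disc and the set $\Q$ are not. In particular, the conclusion of \cite{BRS} is false for real data, and Corollary~\ref{cor:closure} gives the statement that replaces it.

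It is then natural to ask how many integer variables the follower needs. With real data, one is no better than none, two suffice up to closure, and from the second onward each new variable strictly enlarges the family of representable sets (Theorem~\ref{thm:hierarchy}). With rational data, one binary variable suffices for exact representation (Theorem~\ref{thm:rational}). This last fact is a short consequence of \cite{BRS} and an example of K\"oppe, Queyranne and Ryan \cite{KQR}. The substance of the paper is the case of real data.

The proof has two parts. For necessity, the description of value functions used in \cite{BRS} is unavailable without rationality. We instead describe locally the right-hand sides for which a system with a fixed real matrix has no integer solution (Lemma~\ref{lem:free}). Diophantine approximation enters here, as it does in the theory of lattice-free convex sets \cite{BCCZ}. For sufficiency, we show that one fixed follower with two integer variables lets the leader encode any subset of $\Z^d$ (Theorem~\ref{thm:encode}).

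The closest precedent for the second part comes from logic. Hieronymi and Tychonievich \cite{HT} proved that first-order formulas over the ordered group of real numbers, with the integers, one non-quadratic irrational scalar and real parameters, define all open sets and indeed all projective sets. We borrow from them the idea of storing a list of integer vectors in real parameters, reading it along best approximations, and assembling sets from the listed boxes. That best approximations are defined by a single block of universal quantifiers is also used by Hieronymi, Nguyen and Pak \cite{HNP}. The formulas in \cite{HT} nest quantifiers freely. Our encoding must instead get by with one optimality condition, with all remaining work done by linear constraints of the leader.

In summary, we characterize MIBL-representable sets exactly, for both real and rational data, and we determine when an additional integer variable of the follower matters. As a consequence, we also characterize the sets representable with $k\ge3$ levels (Theorem~\ref{thm:multi}).

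Section~\ref{s:def} contains the definitions and Section~\ref{s:results} the statements of our results. Section~\ref{s:bilevel} treats bilevel sets, Section~\ref{s:multi} treats multilevel sets, and Section~\ref{s:conclusion} lists some remaining questions.

\subsection*{Some notation}

We write $[m]=\{1,\dots,m\}$, $\cl(S)$ for the closure of $S$, and $\dz{\theta}$ for the distance from $\theta\in\R$ to the nearest integer. For a matrix or vector $M$, the $i$-th row is $M_i$ and the rows indexed by $I$ form $M_I$. Inequalities between vectors, including strict ones, are componentwise. All groups are additive. A finitely generated subgroup of $\R^n$ is isomorphic to $\Z^r$ for a unique $r$, its \emph{rank}. A subgroup of $\R$ of rank at most one is closed, and one of rank at least two is dense.

\section{Key definitions}\label{s:def}

We first recall the families studied in \cite{BRS}, keeping the notation of that paper.

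\begin{Def}[Mixed-integer and bilevel sets]
A \emph{mixed-integer set} is defined by finitely many weak linear inequalities and by integrality of some coordinates. A \emph{generalized mixed-integer set} may also use strict inequalities. A \emph{MIBL set} is the feasible region of a program \eqref{eq:mibl}. The family of MIBL sets is $\T^{MIBL}$, and $\T^{[p]}$ is the subfamily of those that have a description with $|\mathcal I_F|\le p$.
\end{Def}

\begin{Def}[Representability]
For a family $\T$, we let $\T_R$ be the family of images of its members under linear maps, and $\cl(\T)$ the family of closures of its members. The suffix $(\Q)$ restricts all data and all linear maps to be rational. The family $\DMI$ consists of the finite unions of linear images of mixed-integer sets. The family $\GDMI$ is defined in the same way from generalized mixed-integer sets.
\end{Def}

Both $\DMI$ and $\GDMI$ are closed under finite unions, finite intersections, linear images and affine preimages. To see this, distribute over the unions and write the constraints side by side. The same holds for the rational families and rational maps.

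The next two definitions supply the geometry for our characterization.

\begin{Def}[Arrangements, flats and strata]
An \emph{arrangement} in $\R^n$ is a pair $(\A,G)$, where $\A\subseteq\R^n$ is finite and $G$ is a finitely generated subgroup of $\R$. The \emph{flat} and the \emph{stratum} of a point $x\in\R^n$ are
\begin{align*}
\fl(x)&=\{x'\in\R^n:\ \ip a{x'}=\ip ax\text{ for all }a\in\A\text{ with }\ip ax\in G\},\\
\str(x)&=\{x'\in\fl(x):\ \ip a{x'}\notin G\text{ for all }a\in\A\text{ with }\ip ax\notin G\}.
\end{align*}
\end{Def}

The set $\str(x)$ is obtained from the affine space $\fl(x)$ by deleting countably many proper affine subspaces, so it is dense in $\fl(x)$. An arrangement has countably many strata. Enlarging $\A$ or $G$ can only shrink $\fl(x)$ and $\str(x)$.

\begin{Def}[Stratum-open and flat-open sets]
A set $S\subseteq\R^n$ is \emph{stratum-open} if there is an arrangement for which every $x\in S$ has an open neighborhood $U$ with $U\cap\str(x)\subseteq S$. It is \emph{flat-open} if the same holds with $\fl(x)$ in place of $\str(x)$. These families are denoted by $\T^{SO}$ and $\T^{FO}$.
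\end{Def}

For example, the strata of $(\{1\},G)$ in $\R$ are the singletons of $G$ and the set $\R\setminus G$. Thus $\R\setminus G$ is stratum-open, and every subset of $G$ is flat-open.

Finally, we extend \eqref{eq:mibl} to more levels.

\begin{Def}[Multilevel sets]\label{def:multi}
Let $x=(x^1,\dots,x^k)$ consist of $k\ge2$ blocks of variables. For $j\in[k]$, let $P_j$ be a mixed-integer set in the space of $x$ whose integrality constraints involve only $x^j$. Let $f^2,\dots,f^k$ be vectors in that space. Put $T_k=P_k$. For $j<k$, let $T_j$ be the set of $x\in P_j\cap T_{j+1}$ such that $\ip{f^{j+1}}{x}\ge\ip{f^{j+1}}{\tilde x}$ for all $\tilde x\in T_{j+1}$ that agree with $x$ in the first $j$ blocks. Then $T_1$ is a \emph{$k$-level set}. The family of these sets is $\mathscr L^k$, so that $\mathscr L^2=\T^{MIBL}$.
\end{Def}

\begin{Def}[Projective classes]
The class $\mathbf\Sigma^1_1$ of \emph{analytic} sets consists of the coordinate projections of Borel subsets of Euclidean spaces. The class $\mathbf\Sigma^1_{j+1}$ consists of the coordinate projections of complements of sets in $\mathbf\Sigma^1_j$.
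\end{Def}

\section{Main results}\label{s:results}

For comparison and for later use, we record what is proved in \cite{BRS}.

\begin{theorem}[Basu, Ryan and Sankaranarayanan \cite{BRS}]\label{thm:BRS}
The following hold.
\begin{enumerate}[(i)]
\item $\cl(\MIBL(\Q))=\DMI(\Q)$.
\item $\T^{[0]}_R=\DMI$ and $\T^{[0]}_R(\Q)=\DMI(\Q)$.
\item The family $\GDMI(\Q)$ is closed under complements.
\end{enumerate}
\end{theorem}

Part (iii) also follows from the quantifier elimination of Weispfenning \cite{W}. Our main theorem replaces (i) by a statement with no closure and no assumption on the data.

\begin{theorem}\label{thm:main}
A set is MIBL-representable if and only if it is stratum-open:
\[
\MIBL\quad=\quad\T^{SO}.
\]
\end{theorem}

Taking closures gives the counterpart of Theorem~\ref{thm:BRS}(i) for real data.

\begin{corollary}\label{cor:closure}
We have $\cl(\MIBL)=\cl(\T^{[2]}_R)$. A subset of $\R^n$ belongs to this family if and only if it is the closure of a subset of a finitely generated subgroup of $\R^n$.
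\end{corollary}

The characterization is also easy to apply to particular sets.

\begin{corollary}\label{cor:examples}
A set $S\subseteq\R$ is MIBL-representable if and only if $S\setminus G=U\setminus G$ for some open set $U$ and some finitely generated subgroup $G$ of $\R$. Neither $\Q$ nor the closed unit disc in $\R^2$ is MIBL-representable, and $\MIBL$ is not closed under complements.
\end{corollary}

Next we count the integer variables of the follower.

\begin{theorem}\label{thm:hierarchy}
For real data,
\[
\DMI\ =\ \GDMI\ =\ \T^{[0]}_R\ =\ \T^{[1]}_R\quad\subsetneq\quad\T^{[2]}_R\ =\ \T^{FO}\quad\subsetneq\quad\T^{[3]}_R\quad\subsetneq\quad\T^{[4]}_R\quad\subsetneq\quad\cdots.
\]
\end{theorem}

For rational data, the chain stops after one variable.

\begin{theorem}\label{thm:rational}
We have
\[
\MIBL(\Q)\quad=\quad\T^{[1]}_R(\Q)\quad=\quad\GDMI(\Q),
\]
and the integer variable of the follower can be taken to be binary. If only $D$ and $f$ in \eqref{eq:mibl} are assumed rational, then every linear image of the feasible region lies in $\DMI$.
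\end{theorem}

The gap between the two settings comes from the following result, which may be useful elsewhere. It shows that any single irrational number in the follower's matrix is enough.

\begin{theorem}\label{thm:encode}
Let $\alpha$ be irrational. Every set $Z\subseteq\Z^d$ is a projection of a MIBL set with $O(d)$ variables and constraints whose lower level is
\begin{equation}\label{eq:follower}
(q,h,t)\in\arg\min\{t:\ 1\le q\le u,\ -t\le\alpha q-h\le t,\ q,h\in\Z\},
\end{equation}
where $u$ is a variable of the leader.
\end{theorem}

The set $Z$ is stored in $d+1$ real coefficients of the leader's constraints. We make no claim that these are algebraic. Our last result describes the effect of adding levels.

\begin{theorem}\label{thm:multi}
For every $k\ge3$,
\[
\mathscr L^k_R(\Q)\ =\ \GDMI(\Q)\qquad\text{and}\qquad\mathscr L^k_R\ =\ \mathbf\Sigma^1_{k-2}.
\]
\end{theorem}

\section{Representability of bilevel sets}\label{s:bilevel}

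We prove Theorem~\ref{thm:main} through a sequence of lemmata. Sections~\ref{ss:cells} and~\ref{ss:free} show that representable sets are stratum-open. Section~\ref{ss:encode} proves Theorem~\ref{thm:encode}, from which Section~\ref{ss:general} derives the converse. Section~\ref{ss:count} proves Theorems~\ref{thm:hierarchy} and~\ref{thm:rational}.

\subsection{Unions of cells}\label{ss:cells}

To keep track of the number of integer variables, we refine the notion of a stratum-open set.

\begin{Def}[Cells]
An \emph{$r$-cell} of an arrangement $(\A,G)$ is the set of points $x$ of an open set $U$ that satisfy finitely many \emph{equations} $\ip ax=c$ and finitely many \emph{exclusions} $\ip ax\notin c+G'$. In each condition, $a\in\A$, $c\in G$, and $G'$ is a subgroup of $G$ of rank at most $r$. The family $\mathscr C_r$ consists of all unions, finite or not, of $r$-cells of a single arrangement.
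\end{Def}

\begin{lemma}\label{lem:cellsSO}
We have $\mathscr C_r\subseteq\T^{SO}$ for all $r\ge0$, and $\mathscr C_1\subseteq\T^{FO}$.
\end{lemma}
\begin{proof}
Let $x$ lie in a cell $K$ with open set $U$, and let $x'\in U\cap\str(x)$. The equations of $K$ hold on $\fl(x)$, and so at $x'$. Consider an exclusion $\ip ax\notin c+G'$. If $\ip ax\in G$, then $\ip a{x'}=\ip ax$. Otherwise $\ip a{x'}\notin G$, while $c+G'\subseteq G$. In both cases $x'$ satisfies the exclusion. Hence $U\cap\str(x)\subseteq K$.

If $r=1$, the cosets $c+G'$ are closed, so the exclusions can be absorbed into $U$. Then $U\cap\fl(x)\subseteq K$.
\end{proof}

\begin{lemma}\label{lem:cellsops}
For every $r\ge0$, the family $\mathscr C_r$ contains all mixed-integer sets. It is closed under finite unions, finite intersections, affine preimages and linear images.
\end{lemma}
\begin{proof}
Cells of $(\A_1,G_1)$ and of $(\A_2,G_2)$ are cells of $(\A_1\cup\A_2,G_1+G_2)$, and the intersection of two $r$-cells is an $r$-cell. This handles unions and intersections. A closed halfspace is the union of an open set and a hyperplane, and $\{x:x_i\in\Z\}$ is the union of the cells $\{x:x_i=c\}$ over $c\in\Z$. So mixed-integer sets lie in $\mathscr C_r$. For the preimage under $z\mapsto Lz+x^0$, replace each $a\in\A$ by $L^\top a$ and add the numbers $\ip a{x^0}$ to the generators of $G$.

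Since $L(S)=\proj_z\{(z,x):x\in S,\ z=Lx\}$, it remains to project out one coordinate. Let $S\subseteq\R^n\times\R$ be a union of $r$-cells of $(\A,G)$. Write points as $(x,t)$ and members of $\A$ as $(a,\tau)$. Divide each member with $\tau\ne0$ by $\tau$, and replace $G$ by the sum of $G$ and the corresponding groups $\tau^{-1}G$. All $r$-cells remain $r$-cells, and now $\tau\in\{0,1\}$ always. Let
\[
\A'=\{a:(a,0)\in\A\}\cup\{a-a':(a,1),(a',1)\in\A\}.
\]
It suffices to show that each $r$-cell $K$, with open set $U$, projects to an $r$-cell of $(\A',G)$.

If $K$ has an equation $\ip{a'}x+t=c'$, substitute $t=c'-\ip{a'}x$ into all conditions, including $(x,t)\in U$. This describes $\proj_xK$ as such a cell. If no equation involves $t$, then $\proj_xK$ is the set of $x\in\proj_xU$ that satisfy the conditions not involving $t$. Indeed, for such an $x$ the set $\{t:(x,t)\in U\}$ is nonempty and open, and the remaining exclusions forbid only countably many values of $t$.
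\end{proof}

\subsection{Right-hand sides without integer solutions}\label{ss:free}

Let $M\in\R^{m\times p}$ with $p\ge1$. We write $Mw\lhd s$ for a system whose $i$-th row is either $M_iw\le s_i$ or $M_iw<s_i$, the choice being fixed independently of $s$. Define
\[
F(M,\lhd)=\{s\in\R^m_+:\ Mw\lhd s\text{ has no solution }w\in\Z^p\}.
\]
These sets express the optimality of the follower's response.

\begin{lemma}\label{lem:reduce}
Let $p\ge1$ and $T\in\T^{[p]}$. Then $T=Q\cap\varphi^{-1}(F(M,\lhd))$ for a mixed-integer set $Q$, an affine map $\varphi$, and a system with $p$ columns. If $p=1$, or if $D$ and $f$ are rational, then $M$ can be taken rational. If all data of $T$ are rational, so are $Q$ and $\varphi$.
\end{lemma}
\begin{proof}
Let $Q$ be defined by the linear and integrality constraints of both levels. A point $(x,y)\in Q$ lies in $T$ if and only if there is no vector $\delta$ with
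\[
D\delta\le g-Cx-Dy,\qquad-f^\top\delta<0,\qquad\delta_i\in\Z\text{ for }i\in\mathcal I_F.
\]
Remove the continuous coordinates of $\delta$ by Fourier--Motzkin elimination. Each resulting row is a nonnegative combination of the original rows. The multipliers, and which rows are strict, depend only on $D$, $f$ and $\mathcal I_F$. We obtain a system $Mw\lhd N(g-Cx-Dy)$ in the integer coordinates $w$, with $N\ge0$. If necessary, add zero columns and the row $0\le0$. The map $\varphi(x,y)=N(g-Cx-Dy)$ is nonnegative on $Q$, which gives the identity.

If $D$ and $f$ are rational, so are $M$ and $N$. If $p=1$, positive scaling of the rows makes every entry of $M$ equal to $0$ or $\pm1$.
\end{proof}

We use one classical fact \cite[Chapter VII, \S1]{Bou}: a closed subgroup $H$ of a Euclidean space contains a linear subspace $W$ such that all elements of $H$ sufficiently close to $0$ lie in $W$. For disjoint $E,I\subseteq[m]$, let $W_{E,I}\subseteq\R^I$ be this subspace for the group
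\[
H_{E,I}=\cl\{M_Iv:\ v\in\Z^p,\ M_Ev=0\}.
\]
Choose a finite, possibly empty, set $\Lambda_{E,I}$ of nonzero generators of the polyhedral cone $W_{E,I}^\perp\cap\R^I_+$. We regard them as vectors in $\R^m$ by adding zero coordinates. The next lemma turns a sequence of approximate solutions into a solution.

\begin{lemma}\label{lem:limit}
Let $E,I\subseteq[m]$ be disjoint. Let $(w^k)$ be a sequence in $\Z^p$ such that $M_Ew^k$ is constant, $M_Iw^k$ converges, and $M_iw^k\to-\infty$ for $i\notin E\cup I$. After finitely many terms are discarded, the following hold.
\begin{enumerate}[(i)]
\item For each $\lambda\in\Lambda_{E,I}$, the number $\lambda^\top Mw^k$ does not depend on $k$.
\item If $s\in\R^m$ satisfies $\lambda^\top Mw^1<\lambda^\top s$ for all $\lambda\in\Lambda_{E,I}$, then some $w\in\Z^p$ satisfies $M_Ew=M_Ew^1$ and $M_iw<s_i$ for all $i\notin E$.
\end{enumerate}
\end{lemma}
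\begin{proof}
If $I=\emptyset$, then (i) is vacuous and $w=w^k$ works in (ii) for large $k$. Otherwise put $W=W_{E,I}$. The vectors $M_I(w^k-w^l)$ lie in $H_{E,I}$ and tend to $0$ as $k,l\to\infty$. After finitely many terms are discarded, they all lie in $W$. This gives (i).

For (ii), let $e=s_I-\lim_kM_Iw^k$. By (i) and the hypothesis, $\ip\mu e>0$ for every nonzero $\mu\in W^\perp\cap\R^I_+$. We claim that $W$ meets the open convex set $O=\{z\in\R^I:z<e\}$. If not, some $\mu\ne0$ satisfies $\ip\mu z\le\ip\mu{z'}$ for all $z\in O$ and $z'\in W$. This forces $\mu\in W^\perp$, $\mu\ge0$ and $\ip\mu e\le0$, a contradiction.

Since $W\subseteq H_{E,I}$ and $O$ is open, there is $v\in\Z^p$ with $M_Ev=0$ and $M_Iv<e$. Then $w=w^k+v$ has the required properties for large $k$.
\end{proof}

We can now prove the main structural lemma.

\begin{lemma}\label{lem:free}
For every real matrix $M$ with $p\ge1$ columns, $F(M,\lhd)\in\mathscr C_{p-1}$.
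\end{lemma}
\begin{proof}
Let $\A\subseteq\R^m$ consist of the unit vectors and the members of all the sets $\Lambda_{E,I}$. Let $G$ be generated by the entries of the vectors $\lambda^\top M$ for $\lambda\in\A$. Then
\begin{equation}\label{eq:inG}
\lambda^\top Mw\in G\qquad\text{for all }\lambda\in\A,\ w\in\Z^p.
\end{equation}
Fix $s\in F(M,\lhd)$. We construct a $(p-1)$-cell of $(\A,G)$ that contains $s$ and lies in $F(M,\lhd)$. Call $(s',w)$ an \emph{$\eps$-pair} if
\[
s'\in\fl(s),\qquad\|s'-s\|_\infty<\eps,\qquad w\in\Z^p,\qquad Mw\lhd s'.
\]
If $(s^k,w^k)$ is a $(1/k)$-pair for each $k$, then every sequence $(M_iw^k)_k$ is bounded above. Along a subsequence, each of them therefore converges or tends to $-\infty$. We use this in both claims below.

\medskip\noindent\emph{Claim \ref{lem:free}.1:} There is $\eps>0$ such that every $\eps$-pair $(s',w)$ has a row $i$ with $M_iw=s'_i$ and $s_i\notin G$.

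\smallskip\noindent\emph{Proof of Claim \ref{lem:free}.1:} Otherwise there are $(1/k)$-pairs $(s^k,w^k)$ with no such row. Pass to a subsequence on which $E=\{i:M_iw^k=s^k_i\}$ is constant. The rows in $E$ are weak inequalities. For $i\in E$ we have $s_i\in G$, and so $s^k_i=s_i$ because $s^k\in\fl(s)$. Thus $M_Ew^k=s_E$ for all $k$. Pass to a further subsequence on which the conclusions of Lemma~\ref{lem:limit} hold, with $I$ the set of convergent rows outside $E$.

Let $\lambda\in\Lambda_{E,I}$. This vector is nonnegative, nonzero and supported on rows with positive slack. Hence
\[
\lambda^\top Mw^1=\lambda^\top Mw^k<\lambda^\top s^k\qquad\text{for all }k.
\]
In the limit, $\lambda^\top Mw^1\le\lambda^\top s$. If equality held, then $\lambda^\top s\in G$ by \eqref{eq:inG}. This would give $\lambda^\top s^k=\lambda^\top s=\lambda^\top Mw^1$, contrary to the display. So the inequality is strict. By Lemma~\ref{lem:limit}(ii), the system $Mw\lhd s$ has an integer solution, which contradicts the choice of $s$.

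\medskip\noindent\emph{Claim \ref{lem:free}.2:} There are $\eps>0$ and finitely many proper affine subspaces $V_1,\dots,V_\ell$ of $\R^p$ such that every $\eps$-pair $(s',w)$ has $w\in V_1\cup\dots\cup V_\ell$.

\smallskip\noindent\emph{Proof of Claim \ref{lem:free}.2:} Otherwise we can choose $(1/k)$-pairs $(s^k,w^k)$ inductively so that $w^k$ lies outside the affine hull of every set of at most $p$ earlier terms. Any $p+1$ of the points $w^k$ are then affinely independent, so every infinite subsequence affinely spans $\R^p$. Let $E$ be the set of zero rows of $M$. Pass to a subsequence on which the conclusions of Lemma~\ref{lem:limit} hold, with $I$ the set of convergent rows outside $E$. Since $0\in G$ and $s^k\in\fl(s)$,
\begin{equation}\label{eq:zero}
s_i=0\quad\Longrightarrow\quad s^k_i=0\text{ for all }k.
\end{equation}

Let $\lambda\in\Lambda_{E,I}$. By Lemma~\ref{lem:limit}(i) and the spanning property, $\lambda^\top M=0$. Suppose that $\lambda^\top s=0$. As $s\ge0$, we have $s_i=0$ on the support of $\lambda$, and so $M_iw^k\le0$ there by \eqref{eq:zero}. But $\sum_i\lambda_iM_iw^k=0$. Hence $M_iw^k=0$ for all $k$ and all $i$ in this support. This is impossible, because these rows are nonzero and the $w^k$ span $\R^p$. Therefore $\lambda^\top s>0=\lambda^\top Mw^1$.

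Lemma~\ref{lem:limit}(ii) now gives $w\in\Z^p$ that satisfies all nonzero rows of $Mw\lhd s$. A zero row $i$ holds trivially if $s_i>0$. If $s_i=0$, then by \eqref{eq:zero} it is the same as row $i$ of $Mw^k\lhd s^k$, so it holds as well. This again contradicts the choice of $s$.

\medskip
Take $\eps$ small enough for both claims and smaller than every positive coordinate of $s$. Discard any $V_j$ without integer points. Each $V_j\cap\Z^p$ is a coset of a group of rank at most $p-1$. Hence
\[
X_{ij}=\{M_iw:w\in V_j\cap\Z^p\}
\]
is a coset in $G$ of a subgroup of rank at most $p-1$. It follows that
\[
K=\{s'\in\fl(s):\ \|s'-s\|_\infty<\eps,\ \ s'_i\notin X_{ij}\text{ for all }j\text{ and all }i\text{ with }s_i\notin G\}
\]
is a $(p-1)$-cell containing $s$. Let $s'\in K$. Then $s'\ge0$, by the choice of $\eps$ and because zero coordinates of $s$ stay zero on $\fl(s)$. If $Mw\lhd s'$ had an integer solution, the two claims would give $i$ and $j$ with $s_i\notin G$ and $s'_i=M_iw\in X_{ij}$. The definition of $K$ forbids this. Thus $K\subseteq F(M,\lhd)$.
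\end{proof}

Lemmata~\ref{lem:cellsops}, \ref{lem:reduce} and~\ref{lem:free} immediately give the following.

\begin{corollary}\label{cor:upper}
For every $p\ge1$, we have $\T^{[p]}_R\subseteq\mathscr C_{p-1}$.
\end{corollary}

\subsection{A follower with two integer variables}\label{ss:encode}

We turn to constructions. Information is stored in a real coefficient by the classical nested interval argument for rapidly growing sequences.

\begin{lemma}\label{lem:nested}
Let $q_k>0$ and $0<\eps_k\le1/2$ satisfy $\eps_kq_{k+1}\ge q_k$ for all $k\ge1$. For any real numbers $\theta_1,\theta_2,\dots$ there is $\beta\in\R$ with $\dz{\beta q_k-\theta_k}\le\eps_k$ for all $k$.
\end{lemma}
\begin{proof}
The $k$-th condition defines a union of closed intervals of length $2\eps_k/q_k$ whose centers are spaced $1/q_k$ apart. Since $2\eps_k/q_k\ge2/q_{k+1}\ge(1+2\eps_{k+1})/q_{k+1}$, each interval of stage $k$ contains a whole interval of stage $k+1$. Take $\beta$ in the intersection of a nested sequence.
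\end{proof}

In the next proof the follower produces the best approximations of $\alpha$. The leader thins them out, first by a congruence and then by a real coefficient $\gamma$. Each surviving approximation is used to read off one point of $Z$.

\begin{proof}[Proof of Theorem~\ref{thm:encode}]
The empty set is obtained from an infeasible constraint. Otherwise, list the points of $Z$ as an infinite sequence $z^1,z^2,\dots$, with repetitions if necessary.

The numbers $\dz{\alpha q}$, $q=1,2,\dots$, are positive, pairwise distinct, and have infimum $0$. Call $q$ a \emph{record} if $\dz{\alpha q}\le\dz{\alpha q'}$ for all integers $1\le q'\le q$. There are infinitely many records. Let $h(q)$ be the integer nearest to $\alpha q$. As $u$ ranges over $\R$, the solutions of \eqref{eq:follower} are exactly the triples $(q,h(q),\dz{\alpha q})$ with $q$ a record.

Choose residues $\bar q,\bar h$ such that infinitely many records satisfy $q\equiv\bar q$ and $h(q)\equiv\bar h$ modulo $5$. Let $q_1<q_2<\cdots$ be all these records. Then $q'=(q_{k+1}-q_k)/5$ is a positive integer, and $h'=(h(q_{k+1})-h(q_k))/5$ is an integer. Moreover,
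\[
\dz{\alpha q'}\le|\alpha q'-h'|\le\tfrac15\bigl(\dz{\alpha q_{k+1}}+\dz{\alpha q_k}\bigr)<\dz{\alpha q_k}.
\]
As $q_k$ is a record, $q'>q_k$. Hence $q_{k+1}>5q_k$.

Next choose a subsequence $\hat q_1<\hat q_2<\cdots$ of $(q_k)$ such that
\[
\hat q_j\ge2\|z^j\|_\infty\qquad\text{and}\qquad\tfrac13\dz{\alpha\hat q_j}\,\hat q_{j+1}\ge\hat q_j\qquad\text{for all }j.
\]
Apply Lemma~\ref{lem:nested} to $(q_k)$ with $\eps_k=1/5$, taking $\theta_k=0$ on the subsequence and $\theta_k=1/2$ off it. We obtain $\gamma$ such that $\dz{\gamma q_k}\le1/5$ if and only if $q_k$ belongs to the subsequence. For each $i\in[d]$, apply the lemma to $(\hat q_j)$ to obtain $\beta_i$ with
\begin{equation}\label{eq:beta}
\dz{\beta_i\hat q_j-\alpha z^j_i}\le\tfrac13\dz{\alpha\hat q_j}\qquad\text{for all }j.
\end{equation}

Give the leader the variables $u\in\R$, $z\in\Z^d$ and $v\in\Z^{d+3}$, and the linear constraints
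\begin{gather}
q=\bar q+5v_{d+1},\qquad h=\bar h+5v_{d+2},\qquad|\gamma q-v_{d+3}|\le\tfrac15,\label{eq:select}\\
|z_i|\le\tfrac12q,\qquad|\beta_iq-\alpha z_i-v_i|\le\tfrac13t\qquad(i\in[d]).\label{eq:read}
\end{gather}
Conditions \eqref{eq:follower} and \eqref{eq:select} allow exactly the triples $(q,h,t)=(\hat q_j,h(\hat q_j),\dz{\alpha\hat q_j})$. Fix one of them. By \eqref{eq:beta}, the point $z=z^j$ satisfies \eqref{eq:read} for suitable $v$. If $z$ is any point that does so, then for each $i$,
\[
|z_i-z^j_i|\le\hat q_j\qquad\text{and}\qquad\dz{\alpha(z_i-z^j_i)}\le\tfrac23\dz{\alpha\hat q_j}.
\]
Since $\hat q_j$ is a record, $z_i=z^j_i$. So the feasible region projects onto $Z$.
\end{proof}

\subsection{General bilevel sets}\label{ss:general}

Adding variables and linear constraints for the leader does not change the follower's problem. We also need to combine followers.

\begin{lemma}\label{lem:product}
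If $S_1\in\T^{[p_1]}_R$ and $S_2\in\T^{[p_2]}_R$, then the intersection of $S_1\times S_2$ with any polyhedron lies in $\T^{[p_1+p_2]}_R$. The same holds for rational data.
\end{lemma}
\begin{proof}
Write the two programs in disjoint variables and let one follower maximize the sum of the two lower-level objectives. A pair of responses is optimal exactly when each response is. Impose the polyhedron through constraints of the leader.
\end{proof}

Let $\chi_G$ be the function that equals $1$ on $G$ and $0$ elsewhere. A follower can compute it by switching a constraint on with a binary variable, a device familiar from hardness proofs \cite{J,SC2}.

\begin{lemma}\label{lem:indicator}
If $G$ is a subgroup of $\R$ of rank $r$ that contains $1$, then the graph of $\chi_G$ lies in $\T^{[r+1]}_R$.
\end{lemma}
\begin{proof}
Write $G=\{\ip\omega w:w\in\Z^r\}$. Given the leader's choice $\xi\in\R$, let the follower solve
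\[
\max\{\sigma:\ |\ip\omega w-\xi|\le1-\sigma,\ \sigma\in\{0,1\},\ w\in\Z^r\}.
\]
The value $\sigma=0$ is always feasible, and $\sigma=1$ is feasible exactly when $\xi\in G$.
\end{proof}

\begin{lemma}\label{lem:lower}
We have $\T^{FO}\subseteq\T^{[2]}_R$ and $\T^{SO}\subseteq\MIBL$.
\end{lemma}
\begin{proof}
Let $S\subseteq\R^n$ be flat-open or stratum-open for $(\A,G)$. By enlarging the arrangement, we may assume that $\A=\{a^1,\dots,a^m\}$ contains the unit vectors and that $G$ contains $1$ and $\sqrt2$. Write $G=\{\ip\omega w:w\in\Z^r\}$. For an integer vector $z=(\underline w^i,\overline w^i,\sigma_i)_{i\in[m]}\in\Z^{(2r+1)m}$, put
\begin{align*}
P_z&=\{x\in\R^n:\ \ip\omega{\underline w^i}\le\ip{a^i}x\le\ip\omega{\overline w^i}\text{ for }i\in[m]\},\\
P^*_z&=\{x\in P_z:\ \chi_G(\ip{a^i}x)=\sigma_i\text{ for }i\in[m]\}.
\end{align*}
For every point $x$ and every neighborhood $U$ of $x$, there is $z$ with
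\begin{equation}\label{eq:box}
x\in P^*_z,\qquad P_z\subseteq U\cap\fl(x),\qquad P^*_z\subseteq U\cap\str(x).
\end{equation}
Indeed, set $\sigma_i=\chi_G(\ip{a^i}x)$. If $\sigma_i=1$, let both bounds equal $\ip{a^i}x$. If $\sigma_i=0$, use the density of $G$ to choose bounds on either side of $\ip{a^i}x$. Since $\A$ contains the unit vectors, $P_z\subseteq U$ once these bounds are close enough.

If $S$ is flat-open, let $Z=\{z:P_z\subseteq S\}$. By \eqref{eq:box}, $S=\proj_x\{(x,z):z\in Z,\ x\in P_z\}$. The condition $x\in P_z$ is linear in $(x,z)$, so $S\in\T^{[2]}_R$ by Theorem~\ref{thm:encode}.

If $S$ is stratum-open, let $Z=\{z:P^*_z\subseteq S\}$. Then $S=\proj_x\{(x,z):z\in Z,\ x\in P^*_z\}$. This adds $m$ conditions, each saying that $(\ip{a^i}x,\sigma_i)$ lies on the graph of $\chi_G$. Theorem~\ref{thm:encode} and Lemmata~\ref{lem:product} and~\ref{lem:indicator} give $S\in\MIBL$.
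\end{proof}

The main theorem and its corollaries now follow.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Corollary~\ref{cor:upper} and Lemmata~\ref{lem:cellsSO} and~\ref{lem:lower} give
\begin{equation}\label{eq:cycle}
\MIBL\ \subseteq\ \bigcup_{r\ge0}\mathscr C_r\ \subseteq\ \T^{SO}\ \subseteq\ \MIBL,
\end{equation}
so these families coincide.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:closure}]
A subset of a finitely generated subgroup of $\R^n$ is a linear image of a subset of some $\Z^d$. It therefore lies in $\T^{[2]}_R$ by Theorem~\ref{thm:encode}.

Conversely, let $S\in\MIBL$. Then $S$ is stratum-open for an arrangement $(\A,G)$, and we may assume that $\A$ contains the unit vectors and that $G$ is dense. Let $\Gamma$ be the sum of the groups $L^{-1}G^n$, where $L$ ranges over the invertible matrices with rows in $\A$. This group is finitely generated.

Fix $x\in S$. Take a maximal linearly independent subset of $\{a\in\A:\ip ax\in G\}$ and complete it to the rows of such a matrix $L$. In the coordinates given by $L$, the set $\fl(x)$ is defined by fixing some coordinates at values in $G$. Hence $\Gamma\cap\fl(x)$ is dense in $\fl(x)$. Since $\str(x)$ is also dense in $\fl(x)$, some open neighborhood $U$ of $x$ satisfies $U\cap\fl(x)\subseteq\cl(S)$. So $x$ is a limit of points of $\Gamma\cap\cl(S)$. Thus $\cl(S)=\cl(\Gamma\cap\cl(S))$.
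\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
Given an arrangement $(\A,G_0)$ in $\R$, let $G$ be the sum of the groups $a^{-1}G_0$ over the nonzero $a\in\A$. The strata of $(\{1\},G)$ are the singletons of $G$ and the set $\R\setminus G$, and each lies in a stratum of $(\A,G_0)$. So only arrangements of the form $(\{1\},G)$ need to be considered, and Theorem~\ref{thm:main} gives the first statement.

The group $\Q$ is not finitely generated, so $\Q\setminus G$ is nonempty and countable. On the other hand, $U\setminus G$ is empty or uncountable. Hence $\Q\notin\MIBL$.

For any arrangement in $\R^2$, some point of the unit circle lies on none of its countably many lines. The stratum of this point is dense in $\R^2$, so the closed disc is not stratum-open. Its complement is open and hence representable.
\end{proof}

\subsection{Rationality and the number of integer variables}\label{ss:count}

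We first show that all strict inequalities can be handled at once.

\begin{lemma}\label{lem:strict}
We have $\GDMI=\DMI$. Moreover, $\GDMI(\Q)\subseteq\T^{[1]}_R(\Q)$, and the integer variable of the follower can be taken to be binary.
\end{lemma}
\begin{proof}
Let $S\in\GDMI$. Introduce one new variable $\xi$ and replace each strict inequality $\ip av<c$ in the description of $S$ by $\ip av+\xi\le c$. This gives a set $S'\in\DMI$, with rational data if $S$ has rational data, such that
\[
S=\{x:\ (x,\xi)\in S'\text{ for some }\xi\in(0,1]\}.
\]
With real data, the interval $(0,1]$ is MILP-representable:
\[
(0,1]=\proj_\xi\{(\xi,q,h)\in\R\times\Z^2:\ q\ge1,\ |\sqrt2\,q-h|\le\xi\le1\}.
\]
This proves the first statement. With rational data, we use \cite[Example 1.1]{KQR}: the interval $(0,1]$ is the set of $\xi$ for which $y=1$ solves $\min\{y:y\ge\xi,\ y\in\{0,1\}\}$. Since $S'\in\T^{[0]}_R(\Q)$ by Theorem~\ref{thm:BRS}(ii), the construction of Lemma~\ref{lem:product} proves the second statement.
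\end{proof}

\begin{lemma}\label{lem:ratM}
Let $T$ be a MIBL set for which $|\mathcal I_F|\le1$, or for which $D$ and $f$ are rational. Then $T\in\DMI$. If all data of $T$ are rational, then $T\in\GDMI(\Q)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:reduce}, $T=Q\cap\varphi^{-1}(F(M,\lhd))$ with $M$ rational. The set of $s$ for which $Mw\lhd s$ has an integer solution lies in $\GDMI(\Q)$. By Theorem~\ref{thm:BRS}(iii), so does $F(M,\lhd)$. Hence $T\in\GDMI=\DMI$. If $Q$ and $\varphi$ are rational, then $T\in\GDMI(\Q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rational}]
Combine Lemmata~\ref{lem:strict} and~\ref{lem:ratM}, and take linear images.
\end{proof}

The next lemma separates the higher members of the chain.

\begin{lemma}\label{lem:separate}
Let $G_0$ be a subgroup of $\R$ of rank $p\ge2$ that contains $1$. Then $\R\setminus G_0\in\T^{[p+1]}_R\setminus\T^{[p]}_R$.
\end{lemma}
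\begin{proof}
Membership in $\T^{[p+1]}_R$ follows from Lemma~\ref{lem:indicator} when the leader requires $\sigma=0$. Suppose that $\R\setminus G_0\in\T^{[p]}_R$. By Corollary~\ref{cor:upper}, it is a union of $(p-1)$-cells of an arrangement $(\A,G)$. Avoiding a countable set, choose $x\notin G_0$ with $ax\notin G$ for all nonzero $a\in\A$. A cell of the union that contains $x$ has no equation with $a\ne0$, and its conditions with $a=0$ hold everywhere. Hence there is a nonempty open interval $U$ such that
\begin{equation}\label{eq:cover}
U\cap G_0\subseteq X_1\cup\dots\cup X_\ell,
\end{equation}
where each $X_j$ is a coset of a group of rank at most $p-1$.

Let $w\mapsto\ip\omega w$ be an isomorphism from $\Z^p$ to $G_0$. The preimage of $X_j$ is empty or a coset of a subgroup of rank at most $p-1$. It therefore lies in a hyperplane $\ip{h^j}w=c_j$ with $h^j\in\Z^p\setminus\{0\}$ and $c_j\in\Z$. Choose $w^0\in\Z^p$ on none of these hyperplanes, and a positive integer $N$ larger than every $|\ip{h^j}{w^0}-c_j|$. Then $w^0+N\Z^p$ misses all the hyperplanes. Its image $\ip\omega{w^0}+NG_0$ is contained in $G_0$, is dense in $\R$, and misses every $X_j$. This contradicts \eqref{eq:cover}.
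\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hierarchy}]
The first three equalities follow from Theorem~\ref{thm:BRS}(ii) and Lemmata~\ref{lem:strict} and~\ref{lem:ratM}. Corollary~\ref{cor:upper} and Lemmata~\ref{lem:cellsSO} and~\ref{lem:lower} give $\T^{[2]}_R\subseteq\mathscr C_1\subseteq\T^{FO}\subseteq\T^{[2]}_R$. Lemma~\ref{lem:separate} gives all the strict inclusions except the first.

For the first, consider $Z=\{1,2,4,8,\dots\}$, which lies in $\T^{[2]}_R$ by Theorem~\ref{thm:encode}. We apply the parity argument of Lubin, Vielma and Zadik \cite{LVZ}. If $Z\in\DMI$, then some mixed-integer set has a linear image that is an infinite subset of $Z$. Two of its points with different images have integer coordinates that agree modulo $2$. Their midpoint belongs to the mixed-integer set. But the average of two different powers of $2$ is not a power of $2$.
\end{proof}

\begin{remark}
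The set $Z$ above is closed and discrete, so it does not belong to $\cl(\DMI)$ either. Thus Theorem~\ref{thm:BRS}(i) fails for real data even if closures are taken on both sides. Also, $\Z+\sqrt2\,\Z$ is a finitely generated monoid whose complement is not in $\GDMI$, by Lemma~\ref{lem:separate} and Theorem~\ref{thm:hierarchy}. So rationality cannot be removed from Theorem~\ref{thm:BRS}(iii), or from the complementation lemma of \cite{BRS} behind it.
\end{remark}

\section{Representability of multilevel sets}\label{s:multi}

This section proves Theorem~\ref{thm:multi}. We first show that one more level amounts to one more set difference.

\begin{lemma}\label{lem:difference}
Let $k\ge3$. Suppose that $\mathscr L^{k-1}_R$ contains the generalized mixed-integer sets and is closed under finite unions, finite intersections and linear preimages. Then $\mathscr L^k_R$ consists exactly of the linear images of the sets $X\setminus Y$ with $X,Y\in\mathscr L^{k-1}_R$. The same holds with all data and maps rational.
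\end{lemma}
\begin{proof}
In Definition~\ref{def:multi}, the set $T_2$ is a $(k-1)$-level set with first block $(x^1,x^2)$. We have $T_1=X\setminus Y$ for $X=P_1\cap T_2$ and
\[
Y=\proj_x\{(x,\tilde x):\ \tilde x\in T_2,\ \tilde x^1=x^1,\ \ip{f^2}{\tilde x}>\ip{f^2}x\}.
\]
Both sets lie in $\mathscr L^{k-1}_R$ by hypothesis.

Conversely, let $X,Y\subseteq\R^n$ lie in $\mathscr L^{k-1}_R$. By hypothesis, $(X\times\{0\})\cup(Y\times\{1\})$ is the image of a $(k-1)$-level set under a linear map $v\mapsto(L_1v,L_2v)$. Add a new first level with variables $x\in\R^n$ and the constraint $L_2v=0$. Give the former first level the additional constraint $L_1v=x$, and let it maximize $L_2v$. It has an optimal solution of value $0$ exactly when $x\in X\setminus Y$. So the resulting $k$-level set projects onto $X\setminus Y$.

Both constructions preserve rationality.
\end{proof}

We use the following standard facts from \cite[Sections 7, 14 and 37]{K}. Each class $\mathbf\Sigma^1_j$ contains the Borel sets and is closed under finite unions, finite intersections, continuous images and continuous preimages. The class $\mathbf\Sigma^1_{j+1}$ contains the members of $\mathbf\Sigma^1_j$ and their complements. Every analytic subset of $\R^n$ is the projection of a closed subset of $\R^n\times\mathcal N$, where $\mathcal N$ is the Baire space. Finally, $\mathcal N$ is homeomorphic to the complement of any countable dense subset of $\R$.

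\begin{proof}[Proof of Theorem~\ref{thm:multi}]
By Theorem~\ref{thm:rational}, $\mathscr L^2_R(\Q)=\GDMI(\Q)$. This family satisfies the hypothesis of Lemma~\ref{lem:difference}, and it is closed under differences by Theorem~\ref{thm:BRS}(iii). The rational statement follows by induction on $k$.

For real data, $\mathscr L^2_R=\T^{SO}$ satisfies the hypothesis by \eqref{eq:cycle} and Lemma~\ref{lem:cellsops}. A stratum-open set is a countable union of relatively open subsets of strata, and so it is Borel. Hence every member of $\mathscr L^3_R$ is analytic. Conversely, an analytic subset of $\R^n$ is the projection of a relatively closed subset of
\[
X=\R^n\times\bigl(\R\setminus(\Z+\sqrt2\,\Z)\bigr).
\]
Such a subset has the form $X\setminus Y$ with $Y\subseteq\R^{n+1}$ open. Both $X$ and $Y$ are stratum-open. Thus $\mathscr L^3_R=\mathbf\Sigma^1_1$.

By the facts above, $\mathbf\Sigma^1_j$ satisfies the hypothesis of Lemma~\ref{lem:difference}, and the linear images of differences of its members form exactly $\mathbf\Sigma^1_{j+1}$. Induction on $k$ completes the proof.
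\end{proof}

\section{Conclusion}\label{s:conclusion}

The sets that mixed-integer bilevel linear programs can represent are the stratum-open sets. With rational data they are the finite unions of rational linear images of rational generalized mixed-integer sets. The two settings respond very differently to added resources. In the rational setting, nothing is gained beyond two levels and one binary variable of the follower. In the real setting, every further level and every integer variable of the follower after the first yields new sets.

Two questions remain open. We have described $\T^{[p]}_R$ geometrically for $p\le2$, but for each fixed $p\ge3$ we give only the necessary condition of Corollary~\ref{cor:upper}. It would be interesting to have an exact description. Also, Theorem~\ref{thm:encode} relies on coefficients that carry infinitely much information, whereas only countably many sets can be represented with algebraic data. Which stratum-open sets are these?

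\end{document}
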